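# A Pseudodistance Criterion That Remains Asymptotically Unbiased in Gaussian-Design Regression of Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pseudodistance criterion of Toma, Karagrigoriou and Trentou is asymptotically unbiased for a correct model of fixed dimension. We remove both restrictions for linear regression with $p\le\kappa n$ normal covariates, $\kappa<1$, bounded signal variance and a positive lower bound on the fitted scale. The errors are independent of the covariates and have a finite moment of some fixed order $\tau\ge5/(p+1)$. If their best normal approximation is unique and nondegenerate, the bias of our corrected criterion is $O(n^{-\epsilon}p/n)$ for some $\epsilon>0$, uniformly in $p$. When $p$ is proportional to $n$, this last condition is not needed, and the criterion also estimates the realized discrepancy of the global minimizer of the nonconvex objective. The error is $O(n^{-1/2})$ if the pseudodistance order times $p/n$ is small enough. This rate is optimal among criteria that see only the sample and the fitted value and apply to all equivariant fits. We also obtain an oracle inequality for $e^{o(n)}$ candidates.

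**Keywords:** model selection; minimum pseudodistance estimation; proportional asymptotics; robustness

## 1. Introduction

Akaike's criterion [1] estimates an expected discrepancy by adding a correction of order $d/n$ to its empirical version, where $d$ is the number of parameters. Trace corrections for misspecified models appear in [2,3], and corrections for least squares with many covariates in [4,5]. Robust criteria based on density power divergences were developed in [6,7].

Toma, Karagrigoriou and Trentou [8] carried out this program for the pseudodistances of [9–11]. Their main result, Proposition 3 with its regression form (43), gives the bias correction to order $1/n$ when the model is correct and $d$ is fixed. Felipe et al. [12] obtained a trace correction for independent, nonidentically distributed data, again with $d$ fixed.

When $d/n$ does not vanish, the expansions behind these corrections fail. In this regime, estimators of the out-of-sample error are known for convex M-estimators [13–15] and for a fixed number of iterations of certain algorithms [16]. The closest result is that of Bellec and Koriyama [14]. They prove consistency for the quadratic risk, assuming normal covariates, a convex loss and an error law with a smooth component. The pseudodistance objective, however, is not convex. The results of [17,18] on nonconvex losses describe limiting behavior under stability or landscape conditions, and wild refitting [19] gives upper bounds on a fixed-design risk.

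We construct a criterion whose bias is negligible relative to $d/n$ in every dimension up to $\kappa n$ (Theorem 4). We assume normal covariates, a bounded signal, a lower bound on the scale and conditions (C2)–(C4) below on the errors. For large models we validate a pilot fit on held-out data, and then pass to the full-sample fit through the difference between the variances of their fitted values. This step uses neither convexity nor stability.

The rotational symmetry behind this step was used for M-estimators in [20]. A related decomposition of the norm of a fit into signal and error appears in [21]. We also use the Fourier cut-off of classical deconvolution [22] and, for small models, the trace correction of [2,3,12].

Section 2 treats the estimators. Section 3 constructs the criterion and gives upper and lower bounds. Section 4 applies it to the choice of covariates and of the pseudodistance order. Proofs are in Appendix A.

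## 2. Minimum Pseudodistance Estimators in Linear Regression

Let $(X_i,Y_i)$, $i\le n$, be a random sample from
$$Y=\alpha_0+\beta_0^\top X+e,\qquad X\in\mathbb R^p,\quad e\sim F .$$
The candidate model has normal errors and parameter $\theta=(\alpha,\beta,\sigma)$, of dimension $d=p+2$. Fix $\gamma>0$ and put
$$A(\theta)=E\exp\Big(-\frac{\gamma(Y-\alpha-\beta^\top X)^2}{2\sigma^2}\Big),\qquad \omega(\sigma)=\frac1{2(\gamma+1)}\ln\frac{2\pi\sigma^2}{\gamma+1}.$$
Let $A_n$ be the sample version of $A$. The discrepancy of [8] and its empirical version are
$$W_\theta=\omega(\sigma)-\gamma^{-1}\ln A(\theta),\qquad Q_\theta=\omega(\sigma)-\gamma^{-1}\ln A_n(\theta).$$
If one residual is zero and $\sigma\to0$, then $Q_\theta\to-\infty$. We therefore fix $\underline\sigma>0$ and let $\hat\theta_n$ be a global minimizer of $Q_\theta$ subject to $\sigma\ge\underline\sigma$. Write
$$s_0=\underline\sigma^2/\gamma,\qquad \varphi(y;a,\sigma)=\sigma^{-\gamma/(\gamma+1)}e^{-\gamma(y-a)^2/(2\sigma^2)} .$$

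The first two conditions below are assumed throughout, and the other two only where stated.

**(C1)** $X\sim N(\mu,\Sigma)$, with $\mu$ and $\Sigma>0$ unknown, $e$ is independent of $X$, and $1\le p\le\kappa n$ for a fixed $\kappa<1$.

**(C2)** The unknown law $F$ belongs to a fixed tight family $\mathcal F$. Any single law forms such a family.

**(C3)** $E|e|^\tau\le L$ for fixed $\tau,L>0$, and $\tau(p+1)\ge5$.

**(C4)** $F$ is fixed, and $R(a,\sigma)=E\varphi(e;a,\sigma)$ has a unique maximizer $(a_*,\sigma_*)$ on $\mathbb R\times[\underline\sigma,\infty)$. Moreover, $\sigma_*>\underline\sigma$ and the Hessian there is nonsingular.

Normal errors with standard deviation above $\underline\sigma$ satisfy (C2)–(C4) for every $p$.

The signal strength is $B=(\beta_0^\top\Sigma\beta_0)^{1/2}$. Positive constants $c,C$ may change from line to line. They depend only on $\gamma,\underline\sigma,\kappa,\mathcal F$ and the quantities fixed in the statement concerned. We always assume $n\ge C$.

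A *fit* is a measurable estimator $\hat\theta=(\hat\alpha,\hat\beta,\hat\sigma)$ with $\hat\sigma\ge\underline\sigma$, possibly using independent randomization. It is *equivariant* if $\hat\sigma$ and the residuals $\hat e_i=Y_i-\hat\alpha-\hat\beta^\top X_i$ are unchanged by invertible affine maps of the covariates and by adding an affine function of the covariates to the response. For a fit, put
$$a=\hat\alpha-\alpha_0+(\hat\beta-\beta_0)^\top\mu,\quad h=\Sigma^{1/2}(\hat\beta-\beta_0),\quad r=\|h\|,\quad s=\hat\sigma^2/\gamma,\quad v=s+r^2 .$$
Given the sample, a new residual is $e-a$ plus an independent $N(0,r^2)$ variable. Hence
$$A(\hat\theta)=\sqrt{s/v}\;G,\qquad G=G(a,v)=\int e^{-(y-a)^2/(2v)}\,dF(y).\tag{1}$$

**Theorem 1.**

(a) *Almost surely $\hat\theta_n$ exists, and it can be chosen equivariantly. We make such a choice.*

(b) *With probability at least $1-Ce^{-cn}$, it satisfies $A_n(\hat\theta_n)\ge c$ and $G\ge c$.*

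(c) *Under (C3), it satisfies $E[\ln^2(v/s)+\ln^2G]\le n^C$.*

(d) *Under (C4), if $x\ge1$ and $p+x\le cn$, then with probability at least $1-Ce^{-x}$,*
$$(a-a_*)^2+(\hat\sigma-\sigma_*)^2+r^2\le C(p+x)/n.$$

## 3. Pseudodistance Criteria for Models of Growing Dimension

### 3.1. The Expected Overall Discrepancy

The target is $E[W_{\hat\theta_n}]$. No penalty bounded above by $C_\gamma d/n$, such as that of [8], can be valid for all $\kappa<1$, even in a correct model.

**Proposition 1.** *If $F=N(0,\sigma_e^2)$ with $\sigma_e\ge\underline\sigma$, and $p/n\to\kappa$, then*
$$\liminf E[W_{\hat\theta_n}-Q_{\hat\theta_n}]\ge\frac{-\ln(1-\kappa)}{2(\gamma+1)} .$$

Our construction rests on a comparison between two fits $\hat\theta$ and $\tilde\theta$. Quantities attached to the second carry a tilde. Let $\mathbf X_c$ be the centered design matrix, let $\nu=n-p-2$, and define the statistics
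$$D_1=\hat\alpha-\tilde\alpha+(\hat\beta-\tilde\beta)^\top\bar X,\qquad D_2=\frac{\|\mathbf X_c\hat\beta\|^2-\|\mathbf X_c\tilde\beta\|^2}{\nu}.\tag{2}$$

**Proposition 2.** *For any two equivariant fits and $1\le x\le n$, with probability at least $1-Ce^{-x}$,*
$$|D_1-(a-\tilde a)|\le C\|h-\tilde h\|\sqrt{x/n},$$
$$|D_2-(r^2-\tilde r^2)|\le C(r^2+\tilde r^2)\sqrt{x/n}+CB\|h-\tilde h\|\sqrt{x/p}.$$
*If $Er^2$ and $E\tilde r^2$ are finite, then $ED_2=Er^2-E\tilde r^2$.*

### 3.2. Estimation of the Overall Discrepancy

Let $m=\lceil(n+p)/2\rceil$, $k=n-m$ and $\ell(y)=\sqrt{1+y^2}$. From now on the second fit is the pilot
$$(\tilde\alpha,\tilde\beta)=\arg\min_{\alpha,\beta}\sum_{i\le m}\ell(Y_i-\alpha-\beta^\top X_i).$$
It is almost surely unique, and hence equivariant. Its scale plays no role.

**Lemma 1.** *There is $K=K(\kappa,\mathcal F)$ such that, for $1\le x\le cn$, we have $\tilde r^2\le K(p+x)/n\le K$ with probability at least $1-Ce^{-x}$.*

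Fix a tuning constant $\delta\in(0,1)$. Put $u=s+D_2$ and $u_+=\max(u,s/2)$. If $u\ge s/2$, define
$$\hat\psi=\frac1{k\sqrt u}\sum_{i>m}\exp\Big(-\frac{(\tilde e_i-D_1)^2}{2u}\Big).\tag{3}$$
Otherwise use the truncated Fourier form of (3),
$$\hat\psi=\frac1{k\sqrt{2\pi}}\sum_{i>m}\int_{-\Lambda}^{\Lambda}e^{-ut^2/2}\cos\big(t(\tilde e_i-D_1)\big)\,dt,\qquad \Lambda^2=\frac{\ln(1/\delta)}{s-u}.\tag{4}$$
Let $[\hat\psi]$ be the projection of $\hat\psi$ onto $[n^{-1}u_+^{-1/2},\,nu_+^{-1/2}]$. Our estimator of $W_{\hat\theta}$ is
$$\widehat W=\omega(\hat\sigma)-\gamma^{-1}\ln\big(\sqrt s\,[\hat\psi]\big).\tag{5}$$

#### 3.2.1. Accuracy and Robustness of the Estimator $\widehat W$

The following constants enter the bounds, but are not needed to compute (5):
$$\kappa_1=\min\Big\{\kappa,\frac{\underline\sigma^2}{8K\gamma}\Big\},\qquad b=\frac{3s_0}{8(s_0+K)} .$$
Since $K$ does not depend on $\gamma$, we have $\kappa_1=\kappa$ for all sufficiently small $\gamma$.

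**Theorem 2.** *For every equivariant fit and $1\le x\le cn$, with probability at least $1-Ce^{-x}$,*
$$\min\{1,|\widehat W-W_{\hat\theta}|\}\le\frac CG\Big(\sqrt{\frac xn}+B\min\{1,\|h-\tilde h\|\}\sqrt{\frac xp}+\varepsilon_\delta\Big).\tag{6}$$
*Here $\varepsilon_\delta=0$ if $p\le\kappa_1n$, and $\varepsilon_\delta=\delta^b+\sqrt{x/(\delta n)}$ otherwise. The constants do not depend on the fit, $B$ or $\delta$.*

The proofs of Lemma 1 and Theorem 2 use (C2) only through a bound $P(|e|>T)\le\eta$, where $\eta>0$ depends only on $\kappa$. Thus (6) holds uniformly when a small fixed proportion of the errors comes from an arbitrary distribution.

#### 3.2.2. Optimality of the Rate

For $p$ proportional to $n$, $p\le\kappa_1n$ and $G\ge c$, the rate in (6) is $(1+B)/\sqrt n$. Like AIC, the statistic $\widehat W$ depends on the fitting rule only through the fitted value. No statistic of this kind has a better rate for all equivariant fits.

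**Theorem 3.** *Fix $\sigma\ge\underline\sigma$ and $\kappa_0>0$, and let $\kappa_0n\le p\le\kappa n$. There is $c>0$ with the following property. For every $B_0\ge0$ and every measurable function $\Psi$ of the sample and the fitted value, there are a model satisfying (C1), $B\le B_0$ and $Ee^2\le2$, and an equivariant fit with $\hat\sigma\equiv\sigma$, such that*
$$P\Big(G\ge c,\ \ |\Psi-W_{\hat\theta}|\ge c\min\Big\{1,\frac{1+B_0}{\sqrt n}\Big\}\Big)\ge\frac14 .$$

In particular, such a statistic cannot be uniformly consistent unless $B_0=o(\sqrt n)$.

### 3.3. The Corrected Criterion

Let dots denote derivatives of $\varphi$ in $(a,\sigma)$. For a law $P$ on $\mathbb R$ and a point $(a,\sigma)$, put $H=-P\ddot\varphi$, $M=P\dot\varphi\dot\varphi^\top$ and
$$\Pi=\frac1{\gamma n}\left\{\frac{\operatorname{tr}(H^{-1}M)+pM_{11}/H_{11}}{P\varphi}+\frac12\Big(1-\frac{P\varphi^2}{(P\varphi)^2}\Big)\right\}.\tag{7}$$
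At a correct normal model, (7) is the correction in [8, (43)], with the exponent $d$ in its last term replaced by $1$.

Let $\hat\Pi$ be (7) evaluated at the empirical law of the $\hat e_i$ and at $(0,\hat\sigma)$, and then projected onto $[-\sqrt{d/n},\sqrt{d/n}]$. Set $\hat\Pi=0$ if (7) is undefined. The *corrected pseudodistance information criterion* is
$$\mathrm{CPIC}=\begin{cases}Q_{\hat\theta}+\hat\Pi,&p\le\delta n,\\[2pt] \widehat W,&p>\delta n.\end{cases}$$

The following is our main result.

**Theorem 4.** *Assume (C1)–(C3) and $B\le B_0$ for a fixed $B_0$. Take $\hat\theta=\hat\theta_n$ and $\delta=n^{-1/3}$.*

(a) *If (C4) holds and $p\le\kappa_1n$, then*
$$\big|E[\mathrm{CPIC}]-E[W_{\hat\theta_n}]\big|\le C\min\{(d/n)^{3/2},\,n^{-1/2}\}.$$

(b) *Fix $\kappa_0>0$ and let $p\ge\kappa_0n$. Without (C4),*
$$E\big|\mathrm{CPIC}-W_{\hat\theta_n}\big|\le\begin{cases}Cn^{-1/2},&p\le\kappa_1n,\\ Cn^{-b/3},&p>\kappa_1 n.\end{cases}$$

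(c) *If (C4) holds, then uniformly over all $p$ allowed by (C1) and (C3),*
$$\big|E[\mathrm{CPIC}]-E[W_{\hat\theta_n}]\big|\le C\,n^{-b/3}\,\frac dn .$$

For fixed $d$, part (a) gives bias $O(n^{-3/2})$ without assuming normal errors. Part (c) shows that the bias remains negligible relative to the Akaike correction up to proportional dimension, for every $\gamma>0$ and $\kappa<1$.

## 4. Application to the Choice of Covariates and Order

Let the full covariate vector be nondegenerate normal, of any dimension, and independent of $e$. Assume (C2) and $B\le B_0$ for a fixed $B_0$.

Candidate $j$ consists of a set of between $1$ and $\kappa n$ covariates and an order $\gamma_j$ in a fixed compact subset of $(0,\infty)$. The list of candidates is nonrandom. Let $\hat\theta^{(j)}$ be the corresponding minimum pseudodistance estimator. All candidates are evaluated by the discrepancy of one fixed order $\gamma$, and none needs to contain all the relevant covariates.

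**Theorem 5.** *Let $n^{-1/3}\le\delta\le c$, and suppose there are at most $e^{n\delta^2/2}$ candidates. If $\hat\jmath$ minimizes CPIC, then with probability at least $1-Ce^{-n\delta^2/2}$,*
$$W_{\hat\theta^{(\hat\jmath)}}\le\min_jW_{\hat\theta^{(j)}}+C\delta^b .$$

Letting $\delta\to0$ slowly covers any list of $e^{o(n)}$ candidates. This is a robust counterpart of Leeb's least squares result [5]. The choice of the order was left open in [8]. Theorem 5 gives a rule for the order used in fitting, once the order used in evaluation is fixed.

## 5. Conclusions

For regression with normal covariates, the unbiasedness theorem of [8] extends to nonnormal errors and to dimension proportional to the sample size, under the conditions of Theorem 4. For large models, the penalty is replaced by a comparison with a validated pilot fit.

Our proof relies on normality of the covariates, and we do not treat general parametric families. Theorem 3 concerns estimation error rather than bias, and it does not cover criteria tailored to one fitting rule. We have not optimized $b$ or the constants, and we have not studied small-sample performance numerically.

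## Appendix A

Put $Z_i=\Sigma^{-1/2}(X_i-\mu)$, and let $\mathbf Z$ have rows $Z_i^\top$. Then $\hat e_i=e_i-a-h^\top Z_i$. We use standard concentration inequalities from [23]. In particular, $\|\mathbf Z\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$.

The integrand of $A(\theta)$ is a mixture of indicators of slabs in $\mathbb R^{p+1}$. The Vapnik–Chervonenkis and bounded differences inequalities therefore give, with probability at least $1-e^{-x}$,
$$\sup_\theta|A_n(\theta)-A(\theta)|\le C\sqrt{(p+x)/n}.\tag{A1}$$

**Proof of Theorem 1.** (a) The estimator maximizes $\sigma^{-\gamma/(\gamma+1)}A_n(\theta)$. Almost surely, any $p+1$ of the vectors $(1,X_i)$ are linearly independent. Interpolating $p+1$ observations gives $A_n\ge(p+1)/n$ at $\sigma=\underline\sigma$, so $\sigma$ is bounded along a maximizing sequence.

If $\|(\alpha,\beta)\|\to\infty$, then along a subsequence all but at most $p$ residuals diverge, and $\limsup A_n\le p/n$. Thus the maximizers form a nonempty compact set. Choosing the lexicographically smallest $(\sigma,\hat e_1,\dots,\hat e_n)$ gives an equivariant fit. It satisfies $\hat\sigma\le n^C$ and
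$$A_n(\hat\theta_n)\ge\sup_{\alpha,\beta}A_n(\alpha,\beta,\underline\sigma)\ge(p+1)/n.\tag{A2}$$

(b) By tightness there are $q,T>0$ with $Ee^{-e^2/(2s_0)}\ge q$ and $P(|e|>T)\le q/16$ throughout $\mathcal F$. Restricting the integral in (1) to $[-T,T]$ gives
$$0\le-\ln G\le C(1+a^2/v).\tag{A3}$$

By (A2) and Hoeffding's inequality, outside an event of probability $Ce^{-cn}$ we have $A_n(\hat\theta_n)\ge q/2$ and $\|\mathbf Z\|\le3\sqrt n$, and at most $qn/8$ indices have $|e_i|>T$. Then at least $qn/4$ indices have $|\hat e_i|\le\sqrt{2s\ln(4/q)}$, and at most $qn/16$ have $|h^\top Z_i|>12r/\sqrt q$. So for some $i$ all three of $|e_i|$, $|\hat e_i|$, $|h^\top Z_i|$ are below their thresholds. This gives $|a|\le C\sqrt v$, and (A3) applies.

(c) By (A2), there is a set $I$ of $p+1$ indices with $|\hat e_i|\le\sqrt{2s\ln n}$. Let $e^*$ be the $(p+1)$th largest of all the $|e_i|$. Some $i\in I$ has $|e_i|\le e^*$, so
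$$|a|\le e^*+\sqrt{2s\ln n}+\|\mathbf Z\|r .$$
With $j=\lceil5/\tau\rceil\le p+1$, we have $P(e^*>y)\le(nLy^{-\tau})^j$. Hence $E(e^*)^4\le n^C$, and (A3) gives $E\ln^2G\le n^C$.

For a fixed set $J$ of $p+1$ indices, consider the $p\times p$ matrix with rows $Z_i-Z_{\min J}$, $i\in J\setminus\{\min J\}$. It has the law of $(I_p+\mathbf1\mathbf1^\top)^{1/2}\Gamma$, where $\Gamma$ is standard Gaussian. The least singular value of $\Gamma$ is at most $y$ with probability at most $2.35\sqrt p\,y$ [24]. The minimum $\lambda$ of the least singular values over all $J$ thus satisfies $P(\lambda\le y)\le C2^n\sqrt p\,y$. Taking $J=I$ gives
$$r/\sqrt s\le C\sqrt p\,\big(\max_i|e_i|+\sqrt{\ln n}\big)/\lambda .$$
Together with (C3), this yields $E\ln^2(v/s)\le Cn^2$.

(d) For $\vartheta=(a,\sigma,h)$ put $f_\vartheta=\varphi(e;a+h^\top Z,\sigma)$, and let $\vartheta_*=(a_*,\sigma_*,0)$. Write $P$ and $P_n$ for population and sample means. The estimator $\hat\vartheta$ maximizes $P_nf_\vartheta$. Since $R$ vanishes at infinity, (C4) gives
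$$R(a_*,\sigma_*)-R(a,\sigma)\ge c\min\{1,(a-a_*)^2+(\sigma-\sigma_*)^2\}.$$
Replacing $a$ by $a+h^\top Z$ and averaging, we get $P(f_{\vartheta_*}-f_\vartheta)\ge c\min\{1,\|\vartheta-\vartheta_*\|^2\}$. By (A1), $\|\hat\vartheta-\vartheta_*\|\le1$ when $p+x\le cn$.

All derivatives of $\varphi$ of order at most three are bounded on $\sigma\ge\underline\sigma$. So $\sqrt n(P_n-P)f_\vartheta$ has sub-Gaussian increments in the Euclidean metric. Put $t=\sqrt{(p+x)/n}$. Dudley's tail bound [23, Section 8.1] at level $x+j$ and a union bound give, with probability at least $1-Ce^{-x}$,
$$\sup_{\|\vartheta-\vartheta_*\|\le2^jt}|(P_n-P)(f_\vartheta-f_{\vartheta_*})|\le C2^jt^2\sqrt{1+j}\quad\text{for all }j\ge0 .$$
If $2^{j-1}t<\|\hat\vartheta-\vartheta_*\|\le2^jt$, it follows that $4^j\le C2^j\sqrt{1+j}$. Hence $j\le C$. ∎

**Proof of Proposition 2.** Write the centered version of $\mathbf Z$ as $US^{1/2}$, where $U^\top U=I_p$ and $U^\top\mathbf1=0$. We use the following standard facts [25]:

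- $\bar Z$, $U$ and $S$ are independent.
- $UO$ has the law of $U$ for every orthogonal matrix $O$.
- $S$ is Wishart with $n-1$ degrees of freedom and identity scale.
- For fixed $y\ne0$, $y^\top Sy/\|y\|^2\sim\chi^2_{n-1}$ and $\|y\|^2/y^\top S^{-1}y\sim\chi^2_{n-p}$.

By equivariance, the residual vector $\hat{\mathbf e}$ is the one obtained from design $U$ and response $\mathbf e=(e_i)$. Therefore
$$w:=S^{1/2}h=U^\top(\mathbf e-\hat{\mathbf e})\tag{A4}$$
depends only on $(U,\mathbf e)$ and the randomization. The same holds for $\tilde w$, so $(w,\tilde w)$ is independent of $(S,\bar Z)$. Replacing $U$ by $UO$ leaves the residuals unchanged and multiplies $w$ and $\tilde w$ by $O^\top$. Hence $w-\tilde w$ is spherically symmetric.

We have $D_1-(a-\tilde a)=(h-\tilde h)^\top\bar Z$. Given $h-\tilde h$, this is $N(0,\|h-\tilde h\|^2/n)$, which proves the first bound.

Put $y_0=S^{1/2}\Sigma^{1/2}\beta_0$. Then $\mathbf X_c\hat\beta=U(y_0+w)$, so
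$$\nu D_2=\|w\|^2-\|\tilde w\|^2+2y_0^\top(w-\tilde w).\tag{A5}$$
Conditionally on $(w,\tilde w)$, the ratios $\|w\|^2/r^2$, $\|\tilde w\|^2/\tilde r^2$ and $\|w-\tilde w\|^2/\|h-\tilde h\|^2$ are $\chi^2_{n-p}$ whenever they are defined. With probability at least $1-Ce^{-x}$, each lies within $C\sqrt{nx}$ of $\nu$, and $\|y_0\|\le CB\sqrt n$. By spherical symmetry and independence,
$$|y_0^\top(w-\tilde w)|\le C\|y_0\|\,\|w-\tilde w\|\sqrt{x/p}$$
with probability at least $1-2e^{-x}$. This proves the second bound.

Finally, $E[r^2\mid w]=\|w\|^2/\nu$, likewise for $\tilde r$, and the last term of (A5) has mean zero. ∎

**Proof of Proposition 1.** A new residual is $N(-a,\sigma_e^2+r^2)$. Since the pseudodistance is nonnegative and vanishes at equal laws, $W_{\hat\theta_n}$ is at least the discrepancy of this normal law against itself. With $\theta_0=(\alpha_0,\beta_0,\sigma_e)$, this reads
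$$W_{\hat\theta_n}\ge W_{\theta_0}+\frac{\ln(1+r^2/\sigma_e^2)}{2(\gamma+1)}.$$
Given $U$, equivariance makes $\hat{\mathbf e}$ a function of $(I-UU^\top)\mathbf e$, which is independent of $U^\top\mathbf e$. By (A4), $\|w\|^2/\sigma_e^2$ is a mixture of noncentral $\chi^2_p$ variables. Thus $r^2/\sigma_e^2\ge\kappa/(1-\kappa)-o_P(1)$, and Fatou's lemma bounds $\liminf EW_{\hat\theta_n}$ from below.

On the other hand, $EQ_{\hat\theta_n}\le EQ_{\theta_0}\to W_{\theta_0}$. The uniform integrability needed here follows from Jensen's bound $0\le-\ln A_n(\theta_0)\le\gamma\sum e_i^2/(2n\sigma_e^2)$. ∎

**Proof of Lemma 1.** Let $V$ have rows $V_i^\top=(1,Z_i^\top)$, $i\le m$. We have $p+1\le\kappa'm$ for some $\kappa'=\kappa'(\kappa)<1$. With probability at least $1-e^{-m/2}$, the Gaussian block of $V$ has norm at most $3\sqrt m$, so $\|V\|\le4\sqrt m$.

*Step 1: an $\ell_1$ bound.* We show that for some $\lambda=\lambda(\kappa)\in(0,1/2)$, with probability at least $1-Ce^{-cm}$,
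$$\|Vy\|_1\ge\lambda m\|y\|\quad\text{for all }y.\tag{A6}$$
Let $y=(y_1,y')$ be a unit vector. If $\|y'\|\le1/8$, then $\|Vy\|_1\ge m|y_1|-3m/8\ge m/2$.

Otherwise the entries of $Vy$ are independent with densities at most $4$. The volume of the $\ell_1$ ball then gives $P(\|Vy\|_1\le5\lambda m)\le(120\lambda)^m$. This part of the sphere has a $\lambda$-net of size at most $(3/\lambda)^{\kappa'm}$, and passing to the net costs at most $4\lambda m$. For small $\lambda$, a union bound proves (A6).

*Step 2: the pilot is bounded.* Put $\eta=\lambda^2/512$ and choose $T$ with $P(|e|>T)\le\eta$. With probability at least $1-e^{-cm}$, the set $\mathcal O=\{i\le m:|e_i|>T\}$ has at most $2\eta m$ elements. By Cauchy–Schwarz, $\sum_{\mathcal O}|V_i^\top y|\le\lambda m\|y\|/4$ for all $y$.

The vector $\tilde y=(\tilde a,\tilde h)$ minimizes $\sum\ell(e_i-V_i^\top y)$. Comparing it with $0$ and using $|t|\le\ell(t)\le1+|t|$ gives
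$$m\ge\sum_{i\le m}\big(|e_i-V_i^\top\tilde y|-|e_i|\big)\ge\lambda m\|\tilde y\|/2-2Tm .$$
So $\|\tilde y\|\le C$.

*Step 3: the rate.* Let $t_0$ solve $E\ell'(e-t_0)=0$. Checking signs at $\pm(T+1)$ shows that $|t_0|\le T+1$. Put $z=\tilde y-(t_0,0)$.

The indices with $|V_i^\top z|>64\|z\|/\lambda$ contribute at most $\lambda m\|z\|/4$ to $\|Vz\|_1$. Remove them and $\mathcal O$. By (A6) and Cauchy–Schwarz, the remaining indices satisfy $\sum(V_i^\top z)^2\ge\lambda^2m\|z\|^2/4$. On these indices $e_i-t_0$ and $V_i^\top z$ are bounded, and $\ell''$ is bounded below on bounded sets. Monotonicity of $\ell'$ and the estimating equation now give
$$cm\|z\|^2\le\sum_{i\le m}\big[\ell'(e_i-t_0)-\ell'(e_i-t_0-V_i^\top z)\big]V_i^\top z=z^\top\sum_{i\le m}\ell'(e_i-t_0)V_i .$$
The first coordinate of the last sum has bounded centered summands. Given the errors, the other coordinates are independent centered normal variables with variance at most $m$. So the sum has norm at most $C\sqrt{m(p+x)}$ with probability at least $1-Ce^{-x}$. All constants depend only on $\kappa$ and $T$. ∎

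**Proof of Theorem 2.** Let $\varepsilon$ be the sum in parentheses in (6). Put $\hat a=\tilde a+D_1$ and $\hat v=u+\tilde r^2$, and work on the events of Proposition 2 and Lemma 1. Since $v\ge s_0$ and $\tilde r^2\le K$, we have $r^2+\tilde r^2\le Cv$ and $\|h-\tilde h\|/v\le C\min\{1,\|h-\tilde h\|\}$. Hence
$$|\hat a-a|\le C\varepsilon\sqrt v,\qquad|\hat v-v|\le C\varepsilon v .$$
The claim is trivial unless $\varepsilon\le cG$ for a small $c$. We may therefore assume $|\hat v-v|\le v/4$. Then $u_+\le5v/4$ and $v\le\frac43(u+K)\le Cu_+$.

Define
$$\psi(a,v)=v^{-1/2}G(a,v)=\frac1{\sqrt{2\pi}}\int e^{-vt^2/2}\int\cos(t(y-a))\,dF(y)\,dt .$$
Direct differentiation gives $|\partial_a\psi|\le v^{-1}$ and $|\partial_v\psi|\le v^{-3/2}$. So $|\psi(\hat a,\hat v)-\psi(a,v)|\le C\varepsilon/\sqrt v$. We claim that also
$$|\hat\psi-\psi(\hat a,\hat v)|\le C\varepsilon/\sqrt v.\tag{A7}$$

Given the first $m$ observations, the $\tilde e_i$, $i>m$, are i.i.d. with characteristic function $\chi(t)=\chi_F(t)e^{-\mathrm it\tilde a-\tilde r^2t^2/2}$. Let $\chi_k$ be its empirical version, and note that $k\ge cn$. Two bounds hold with probability at least $1-Ce^{-x}$.

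First, by the Dvoretzky–Kiefer–Wolfowitz inequality [26], the empirical distribution function of these residuals is uniformly within $C\sqrt{x/n}$ of the true one. Second, by $E|\chi_k(t)-\chi(t)|\le k^{-1/2}$ and bounded differences,
$$\int e^{-s_0t^2/2}|\chi_k(t)-\chi(t)|\,dt\le C\sqrt{x/n}.\tag{A8}$$
Neither event involves $\hat\theta$, so both apply even though $\hat\theta$ uses the held-out data.

*Case $u\ge s/2$.* The kernel in (3) has total variation $2$, whatever $D_1$ and $u$ are. Replacing the empirical law in (3) by the true one gives $\psi(\hat a,\hat v)$. The difference is at most $C\sqrt{x/(nu)}$, which proves (A7).

*Case $u<s/2$.* Here $3v/4\le\hat v<v/2+\tilde r^2$, so $v<4\tilde r^2\le4K$. If $p\le\kappa_1n$ and $x\le cn$, Lemma 1 gives $4\tilde r^2\le s_0\le v$, so this case does not occur.

Otherwise, observe that $e^{-ut^2/2}\le\delta^{-1/2}e^{-s_0t^2/2}$ for $|t|\le\Lambda$. By (A8), replacing $\chi_k$ by $\chi$ in (4) costs at most $C\sqrt{x/(\delta n)}$. The result is the Fourier integral for $\psi(\hat a,\hat v)$ restricted to $[-\Lambda,\Lambda]$. The omitted part is at most
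$$\hat v^{-1/2}e^{-\hat v\Lambda^2/2}\le\hat v^{-1/2}\delta^b,$$
because $\hat v\ge3s/4$ and $s-u\le s+K$. Since $v\le4K$, (A7) follows.

We have shown that $\hat\psi/\psi(a,v)=1+O(\varepsilon/G)$. In particular, $\sqrt{u_+}\,\hat\psi$ is comparable to $G\in[n^{-1/2},1]$, so $[\hat\psi]=\hat\psi$. By (1), $\gamma(\widehat W-W_{\hat\theta})=-\ln(\hat\psi/\psi(a,v))$, which gives (6). ∎

**Proof of Theorem 3.** Take $X\sim N(0,I_p)$. We first allow the fit to know the true coefficients, and remove this knowledge in Step 3. Let $c_1$ be a small constant, and then let $B_1$ be a large one.

*Step 1: $B_0\ge B_1$.* Let $F=N(0,1)$, and draw the $p+1$ coefficients independently from $N(0,B_0^2/(2p))$. Then $B\le B_0$ with probability tending to one. Let $\beta^{LS}$ be the least squares slope and let $z\sim N(0,I_n)$ be independent of everything else. With $U,S$ as above and $0\le\rho\le1/2$, put
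$$\hat\beta=\beta^{LS}+\rho(\beta_0-\beta^{LS})+\sqrt{1-\rho^2}\,S^{-1/2}U^\top z,\qquad\hat\alpha=\bar Y-\hat\beta^\top\bar X .$$
Then $w=U^\top((1-\rho)\mathbf e+\sqrt{1-\rho^2}\,z)\sim N(0,2(1-\rho)I_p)$. Uniformly in $\rho$ and $B_0$,
$$r^2=2(1-\rho)\frac p{n-p}+O_P(n^{-1/2}),\qquad a=O_P(n^{-1/2}).$$
Hence $G\ge c$ with probability tending to one. Also
$$W_{\hat\theta}=\omega(\sigma)+\frac1{2\gamma}\ln\frac{s+1+r^2}{s}+\frac{a^2}{2\gamma(s+1+r^2)}=W^{(\rho)}+O_P(n^{-1/2}),$$
with nonrandom numbers satisfying $W^{(0)}-W^{(\rho)}\ge c\rho$.

Observing the sample and $\hat\theta$ is equivalent to observing the sample and
$$\zeta=S^{1/2}(\hat\beta-\beta^{LS})=U^\top\big(-\rho\,\mathbf e+\sqrt{1-\rho^2}\,z\big).$$
Let $V=(\mathbf1,\mathbf X)$. Given $\mathbf X$, the pair $(\mathbf Y,\zeta)$ is centered normal. Its marginal covariances are $\Omega=I+B_0^2VV^\top/(2p)$ and $I_p$, and its cross-covariance is $-\rho U$. The Kullback–Leibler divergence of experiment $\rho$ from experiment $0$ is therefore
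$$-\tfrac12E\ln\det(I-\rho^2U^\top\Omega^{-1}U)\le\rho^2E\operatorname{tr}(U^\top\Omega^{-1}U)\le\frac{2p\rho^2}{B_0^2}E\operatorname{tr}(V^\top V)^{-1}.$$
The last step uses the fact that the columns of $U$ lie in the range of $V$. Moreover, $E\operatorname{tr}(V^\top V)^{-1}=1/n+(1+1/n)p/\nu\le C$.

Take $\rho=c_1\min\{1,B_0/\sqrt n\}$. By Pinsker's inequality, the two experiments are within $1/10$ in total variation. In one of them, $\Psi$ misses the corresponding $W^{(\cdot)}$ by at least half the gap with probability at least $0.45$. For $B_1$ and $n$ large, the $O_P(n^{-1/2})$ term is below a quarter of the gap with probability at least $0.95$. So the event in the theorem, together with $B\le B_0$, has probability at least $1/3$.

*Step 2: $B_0<B_1$.* Take $\alpha_0=0$ and $\beta_0=0$, and let the fit return the true coefficients. Compare centered normal errors of variances $1$ and $1+c_1/\sqrt n$. The discrepancies differ by at least $c/\sqrt n$, the divergence is at most $Cc_1^2$, and $G\ge c$. The same testing argument applies.

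*Step 3: removing the oracle.* In the unfavorable experiment, replace $F$ by the empirical law $F_N$ of $N$ independent draws from it. Consider a fit that knows the support of $F_N$. It looks for a unique $\mathbf e'\in(\operatorname{supp}F_N)^n$ with $\mathbf Y-\mathbf e'$ in the range of $V$. If there is no unique such vector, it takes the least squares residuals as $\mathbf e'$. It then applies the preceding rule, treating the coefficients of $\mathbf Y-\mathbf e'$ as the true ones. This fit is equivariant.

With probability at least $1-n^2/N$, the errors use distinct support points. Conditionally on this event, and averaged over $F_N$, they are i.i.d. from $F$, and almost surely $\mathbf e'=\mathbf e$. Indeed, a fixed nonconstant vector lies in the range of $V$ with probability zero. A nonzero constant difference $\mathbf e'-\mathbf e$ would require a linear relation among the support points, which also has probability zero.

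Fix $n$ and let $N\to\infty$. The joint law of the coefficients, the sample and the fit converges in total variation to that of the oracle experiment. The functions $G$ and $A$ converge uniformly in probability, by the Glivenko–Cantelli theorem. Also $\int y^2dF_N\le2$ with probability tending to one.

After halving $c$, the required event and the constraints on the model hold jointly with probability above $1/4$. Some realization of $F_N$ and the coefficients therefore has the stated property. ∎

**Proof of Theorem 4.** *Passage to expectations.* By (A2), $|\ln A_n(\hat\theta_n)|\le\ln n$. Also
$$\big|\ln(\sqrt{u_+}\,[\hat\psi])\big|\le\ln n,\qquad\frac12\le\frac{u_+}{s}\le1+\frac{\|\mathbf Z\|^2(B+r)^2}{\nu s}.$$
Thus (1) and Theorem 1(c) give $E(\mathrm{CPIC}-W_{\hat\theta_n})^2\le n^C$.

We use the following consequence of tail integration and Cauchy–Schwarz. Suppose that $E\Xi^2\le n^C$, that $\varepsilon\ge n^{-2}$, and that $P(|\Xi|>\varepsilon x^2)\le Ce^{-x}$ for $1\le x\le n^{1/10}$. Then $E|\Xi|\le C\varepsilon$. Below, $x$ lies in this range.

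*Part (b).* Here $\mathrm{CPIC}=\widehat W$. Combine (6) with $G\ge c$, $B\le B_0$ and $p\ge\kappa_0n$, and pass to expectations.

*Part (a) for $p>n^{2/3}$.* If $p\ge cn$, use (b). Otherwise, Theorem 1(d) and Lemma 1 give $\|h-\tilde h\|\le C\sqrt{(p+x)/n}$. The right side of (6) is then at most $Cx/\sqrt n$, so the mean absolute error is at most $Cn^{-1/2}$. This is the smaller of the two bounds in this range.

*Part (a) for $p\le n^{2/3}$.* Use the notation of the proof of Theorem 1(d). Let $H,M,\Pi_*$ be evaluated at $(F,a_*,\sigma_*)$, and let $R_*=R(a_*,\sigma_*)$. Since $e$ and $Z$ are independent,
$$\mathbf H:=-P\ddot f_{\vartheta_*}=\operatorname{diag}(H,H_{11}I_p),\qquad P\dot f_{\vartheta_*}\dot f_{\vartheta_*}^\top=\operatorname{diag}(M,M_{11}I_p).$$
Put $\Delta=\hat\vartheta-\vartheta_*$, $\zeta=P_n\dot f_{\vartheta_*}$ and $\xi=(P_n-P)f_{\vartheta_*}/R_*$. With probability at least $1-Ce^{-x}$,
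$$\|\Delta\|+\|\zeta\|+|\xi|+\|(P_n-P)\ddot f_{\vartheta_*}\|\le Ct,\qquad\sup_{\|y\|=1}P_n|y^\top Z|^3\le C.$$
The first bound follows from Theorem 1(d) and Bernstein's inequality on a $1/4$-net of the sphere. The second follows from Chevet's inequality and Gaussian concentration, which give $\|\mathbf Z\|_{2\to3}\le C(n^{1/3}+\sqrt p+\sqrt x)$.

By Hölder's inequality, the third derivatives of $P_nf_\vartheta$ and $Pf_\vartheta$ are then bounded trilinear forms. As $\sigma_*>\underline\sigma$, the gradient of $P_nf_\vartheta$ vanishes at $\hat\vartheta$. So $\Delta=\mathbf H^{-1}\zeta+O(t^2)$, and
$$P_nf_{\hat\vartheta}=R_*(1+\xi)+\tfrac12\zeta^\top\mathbf H^{-1}\zeta+O(t^3),\qquad Pf_{\hat\vartheta}=R_*-\tfrac12\zeta^\top\mathbf H^{-1}\zeta+O(t^3).$$
Taking logarithms,
$$W_{\hat\theta_n}-Q_{\hat\theta_n}=T_n+O(t^3),\qquad T_n=\frac1\gamma\Big(\xi-\frac{\xi^2}2+\frac{\zeta^\top\mathbf H^{-1}\zeta}{R_*}\Big).$$
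Computing second moments of $\xi$ and $\zeta$ gives $ET_n=\Pi_*$ exactly. Also $ET_n^2\le n^C$.

Each average entering $\hat\Pi$ is that of a bounded Lipschitz function of $(\hat e_i,\hat\sigma)$, and $P_n|\hat e-(e-a_*)|\le Ct$. With Hoeffding's inequality, each is within $Ct$ of its population value with probability at least $1-Ce^{-x}$. The projection is therefore inactive, and $\hat\Pi-\Pi_*=O(td/n)=O(t^3)$.

Passing to expectations with $\Xi=W_{\hat\theta_n}-\mathrm{CPIC}-(T_n-\Pi_*)$ bounds the bias by $C(d/n)^{3/2}$. In this range, that is at most $Cn^{-1/2}$.

*Part (c).* The minimum in (a) is at most $n^{-1/6}d/n$, and $b/3\le1/6$. For $p>\kappa_1n$, use (b) with $\kappa_0=\kappa_1$. ∎

**Proof of Theorem 5.** Regress $\beta_0^\top X$ on the covariates of a candidate. The omitted part is normal, independent of those covariates, and has variance at most $B_0^2$. So every candidate satisfies (C1) with signal strength at most $B_0$, and the resulting error laws form a tight family.

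Apply the proof of Theorem 1(b) with order $\gamma_j$. It gives at least $cn$ residuals bounded by $C\hat\sigma$, and $|a|\le C(1+\hat\sigma+r)$, with constants uniform in $j$. Hence $A_n\ge c$ and $G\ge c$ for the evaluation order $\gamma$ as well.

Take $x=n\delta^2$. If $p\le\delta n$, then (A1) and $|\hat\Pi|\le\sqrt{d/n}$ give $|\mathrm{CPIC}-W_{\hat\theta^{(j)}}|\le C\sqrt\delta$. If $p>\delta n$, then (6) gives the bound $C(\sqrt\delta+\delta^b)\le C\delta^b$. Each bound fails with probability at most $Ce^{-n\delta^2}$. A union bound and the definition of $\hat\jmath$ finish the proof. ∎

## References

1. Akaike, H. Information theory and an extension of the maximum likelihood principle. In *Second International Symposium on Information Theory*, 1973; pp. 267–281.
2. Takeuchi, K. Distribution of informational statistics and a criterion of model fitting. *Suri Kagaku* **1976**, *153*, 12–18.
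3. Konishi, S.; Kitagawa, G. Generalised information criteria in model selection. *Biometrika* **1996**, *83*, 875–890.
4. Hurvich, C.M.; Tsai, C.-L. Regression and time series model selection in small samples. *Biometrika* **1989**, *76*, 297–307.
5. Leeb, H. Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* **2008**, *14*, 661–690.
6. Mattheou, K.; Lee, S.; Karagrigoriou, A. A model selection criterion based on the BHHJ measure of divergence. *J. Stat. Plan. Inference* **2009**, *139*, 228–235.
7. Kurata, S.; Hamada, E. A robust generalization and asymptotic properties of the model selection criterion family. *Commun. Stat. Theory Methods* **2018**, *47*, 532–547.
8. Toma, A.; Karagrigoriou, A.; Trentou, P. Robust model selection criteria based on pseudodistances. *Entropy* **2020**, *22*, 304.
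9. Jones, M.C.; Hjort, N.L.; Harris, I.R.; Basu, A. A comparison of related density-based minimum divergence estimators. *Biometrika* **2001**, *88*, 865–873.
10. Fujisawa, H.; Eguchi, S. Robust parameter estimation with a small bias against heavy contamination. *J. Multivar. Anal.* **2008**, *99*, 2053–2081.
11. Broniatowski, M.; Toma, A.; Vajda, I. Decomposable pseudodistances and applications in statistical estimation. *J. Stat. Plan. Inference* **2012**, *142*, 2574–2585.
12. Felipe, A.; Jaenada, M.; Miranda, P.; Pardo, L. Model selection for independent not identically distributed observations based on Rényi's pseudodistances. arXiv:2304.05491.
13. Rahnama Rad, K.; Maleki, A. A scalable estimate of the extra-sample prediction error via approximate leave-one-out. arXiv:1801.10243.
14. Bellec, P.C.; Koriyama, T. Error estimation and adaptive tuning for unregularized robust M-estimator. arXiv:2312.13257.
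15. Bellec, P.C. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
16. Tan, K.; Bellec, P.C. Generalization error estimation for primal–dual algorithms in non-smooth regression. arXiv:2608.13870.
17. Vilucchio, M.; Dandi, Y.; Pirio Rossignol, M.; Gerbelot, C.; Krzakala, F. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.
18. Montanari, A.; Saeed, B. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
19. Wainwright, M.J. Wild refitting for black box prediction. arXiv:2506.21460.
20. El Karoui, N.; Bean, D.; Bickel, P.J.; Lim, C.; Yu, B. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **2013**, *110*, 14557–14562.
21. Yadlowsky, S.; Yun, T.; McLean, C.; D'Amour, A. SLOE: A faster method for statistical inference in high-dimensional logistic regression. *Adv. Neural Inf. Process. Syst.* **2021**, *34*.
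22. Stefanski, L.A.; Carroll, R.J. Deconvoluting kernel density estimators. *Statistics* **1990**, *21*, 169–184.
23. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press, 2018.
24. Sankar, A.; Spielman, D.A.; Teng, S.-H. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* **2006**, *28*, 446–476.
25. Muirhead, R.J. *Aspects of Multivariate Statistical Theory*; Wiley, 1982.
26. Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **1990**, *18*, 1269–1283.
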